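# Guaranteed variance reduction for the Hill estimator in a semi-supervised setting: a Stein phenomenon at three extremes

Claude

*Autonomous unpublished manuscript*

---

Control variates built from a related source variable reduce the variance of the Hill estimator when their coefficients are known. With few extremes, estimating the coefficients can cost more than it saves. We ask whether an estimator computed from the data alone can be unbiased and have smaller variance than the Hill estimator for every tail-dependent source. The question is settled in the extreme value limit with a fixed number $k$ of extremes. When the unpaired and paired sample sizes are comparable and the source is used through its ranks, such an estimator exists if and only if $k\ge3$. When the unpaired sample is much larger, it exists if and only if $k\ge2$. In both cases, the source must be ignored unless at least three of the largest target observations have extreme source values. The guarantee has no first-order cost as $k$ grows: it is compatible with the variance reduction of the best source control variate with known coefficients. No assumption is made on the tail of the source distribution.

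---

## 1 Introduction

Estimates of the Extreme Value Index (EVI) rest on the $k$ largest observations of a sample, and $k$ is often small. In the semi-supervised setting, $n$ pairs $(Y_i^T,Y_i^S)$ of target and source values come with $m$ further source values, which can be used to make the estimate less variable.

Ahmed and Einmahl (2019) correct the Hill estimator with a difference of two source Hill estimators. Ahmed, Einmahl and Zhou (2025) develop a related correction for the maximum likelihood estimator. Bocquet-Nouaille, Morio and Bobbia (2025) write the Hill estimator as a ratio of means and attach a control variate to each mean. They stress that the resulting transferred Hill estimator comes with a guarantee: no bias is added and the variance cannot increase. They apply it with as few as ten extremes.

That guarantee concerns the optimal coefficients, which are unknown. The theorems of Ahmed and coauthors allow estimated coefficients but require $k\to\infty$. For a mean, the cost of estimating a coefficient is well understood. Lavenberg and Welch (1981) give the variance inflation for Gaussian data, and Mani et al. (2025) show in general that weakly correlated control variates do harm. It is therefore natural to ask whether the guarantee can hold for any estimator computed from the data, and how many extremes it takes.

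This paper shows that it takes three, or two when $m/n\to\infty$. The result is stated for $n\to\infty$ with $k$ fixed, the framework of Müller and Wang (2017), in which the Hill estimator has mean $\gamma$ and variance $\gamma^2/k$. The closest classical results are the uniformly better unbiased estimators of a common normal mean due to Graybill and Deal (1959) and Brown and Cohen (1974). Here the nuisance parameter is an arbitrary tail copula. The constructions use the vector field behind the phenomenon of Stein (1956), and exponential and Poisson identities of the type found in Hudson (1978). The impossibility proof adapts the differential inequality method of Hodges and Lehmann (1951) and Stein (1956).

Section 2 describes the limit experiment. Section 3 defines the guarantee and the gain available with known coefficients. Section 4 presents the estimators and the main results, and Section 5 compares them with existing estimators. The longer proofs are in the appendices.

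## 2 Extreme Value Theory with a fixed number of extremes

### 2.1 Tail dependence

The pairs are i.i.d. with continuous marginals $F_T$ and $F_S$. The unpaired values are an independent i.i.d. sample from $F_S$. Assume that $F_T$ lies in a max-domain of attraction with EVI $\gamma>0$, that $m/n\to r\in(0,\infty]$, and that the tail copula

$$R(x,y)=\lim_{t\to\infty}t\,\mathbb P\big(1-F_T(Y^T)\le x/t,\ 1-F_S(Y^S)\le y/t\big)$$

exists. Put $\nu=r/(1+r)$, with $\nu=1$ if $r=\infty$.

The function $R(\cdot,1)$ is concave, nondecreasing, 1-Lipschitz and bounded by 1. Its right derivative is therefore the survival function of a variable $W\ge0$ with $\mathbb EW\le1$, and

$$R(x,y)=\mathbb E\min(x,yW).$$

Every such $W$ arises from an extreme value copula. The tail dependence is $\lambda=\mathbb E\min(1,W)$.

### 2.2 The limit experiment

By Proposition 3.21 of Resnick (1987), the points $n\big(1-F_T(Y_i^T),1-F_S(Y_i^S)\big)$ converge in distribution to a Poisson process $\eta$. Its points are

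$$(x_i,y_i)=(x_i,x_i/W_i),\qquad i\ge1,$$

together with independent points $(\infty,y)$ of intensity $(1-\mathbb EW)\,dy$. Here $x_1<x_2<\cdots$ is a unit Poisson process and the $W_i$ are independent copies of $W$, independent of the $x_i$.

Small coordinates correspond to large observations, and $y_i=\infty$ means that the source value is not extreme. The intensity $\Lambda$ of $\eta$ is homogeneous of degree one and has Lebesgue marginals on $(0,\infty)$. If $r<\infty$, the unpaired coordinates converge to an independent Poisson process of rate $r$.

**Definition 1 (Limit experiment).** The target is observed through its log-excesses $A_i=\gamma\log(x_{k+1}/x_i)$, $i\le k$. Each finite source coordinate is labelled as unpaired, as one of $y_1,\dots,y_{k+1}$, or as another paired value.

- If $r<\infty$, the order of these labelled coordinates is observed.
- If $r=\infty$, the labelled paired coordinates themselves are observed.

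Estimators may use auxiliary randomization.

Ranks are the natural data for $r<\infty$, because $F_S$ is unrestricted. For $r=\infty$, the empirical distribution of the unpaired sample recovers the coordinates, and any finite $r$ can be reproduced by discarding data.

The $A_i$ are the order statistics of $k$ independent exponential variables with mean $\gamma$, independent of $x_{k+1}$. The Hill estimator (Hill, 1975) is

$$H=H_k=\frac1k\sum_{i=1}^kA_i,\qquad \mathbb EH=\gamma,\qquad \operatorname{Var}H=\frac{\gamma^2}k .$$

The estimators constructed below can be evaluated on the original sample. They are almost surely continuous functions of the point configuration, including at $y_i=\infty$, so their sample versions converge in distribution. Means and variances refer to these limit laws.

## 3 The control variates method and its guarantee

The relative variance reduction of an estimator $T$ is $\mathrm{RVR}(T)=1-k\operatorname{Var}(T)/\gamma^2$.

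**Definition 2 (Guarantee).** An estimator $T$ is *safe* if $\mathbb ET=\gamma$ and $\mathrm{RVR}(T)\ge0$ for every $\gamma>0$ and every tail copula. It *guarantees variance reduction* if, in addition, $\mathrm{RVR}(T)>0$ whenever $\lambda>0$.

A classical argument shows why the guarantee has to be sought in the limit.

**Proposition 1.** *Let $n$ be finite and the target be Pareto. Let $T$ depend on the $k$ log-excesses, the indices of the $k+1$ largest targets, and the source values. Suppose that, when target and source are independent, $T$ is unbiased with variance at most $\gamma^2/k$ for all $\gamma$. Then $T=H$ almost surely under every copula with a density.*

*Proof.* Under independence, $H$ is complete and sufficient for these data, so $T=H$ by the Lehmann–Scheffé theorem. Absolute continuity gives the other copulas. ∎

The benchmark for large $k$ is the gain with known coefficients. Let $\psi(x)=(\log(1/x)-1)\mathbf 1_{\{x<1\}}$ and $\psi_w(y)=w\psi(wy)$, with $\psi_0=0$. Since $\int\psi=0$ and $\int\psi^2=1$, one has $\langle\psi_w,\psi_{w'}\rangle=\min(w,w')$ in $L^2(0,\infty)$. With $W'$ an independent copy of $W$, define

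$$h=\mathbb E\psi_W,\qquad \kappa=\|h\|^2=\mathbb E\min(W,W')=\int_0^\infty\big(\partial_1R(x,1)\big)^2dx .$$

The last integral is a Markov product of tail copulas in the sense of Siburg and Strothmann (2020).

For a fixed $g\in L^1\cap L^2$ and $r<\infty$, consider the oracle estimator

$$H-\frac{\nu\gamma}k\Big(\sum_{\text{paired}}g(y/k)-\frac1r\sum_{\text{unpaired}}g(y/k)\Big).$$

The calculation in Appendix D.2 shows that, as $k\to\infty$, its RVR tends to

$$\nu\big(2\langle g,h\rangle-\|g\|^2\big).\tag{1}$$

The supremum of (1) over $g$ is $\nu\kappa$.

## 4 Extreme Value Index estimators with guaranteed variance reduction

**Theorem 1.** *Let $k_*=3$ if $r<\infty$ and $k_*=2$ if $r=\infty$. An estimator that guarantees variance reduction exists if and only if $k\ge k_*$.*

The theorem follows from Propositions 2, 3 and 4. It also shows that $kH/(k+1)$, the multiple of $H$ with least mean squared error, is inadmissible for $k\ge k_*$.

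### 4.1 Three extremes

Relabel the first three points of $\eta$ in uniformly random order, and put $E_i=\log(x_4/x_i)$ for $i=1,2,3$. These are independent standard exponential variables, and the $\gamma E_i$ are observed.

By random splitting, extract from the unpaired data three independent Poisson processes of rate $\rho=\min(r/3,1)$. Let $N_i$ count the points of the $i$-th process below $y_i$, and put $N=(N_1,N_2,N_3)$. Let $N_0$ count the points of the first process below $y_4$. In the sample, these are numbers of unpaired values exceeding a given source value.

For $L\ge1$ and $t_i=L+\log n_i$, set

$$f(n_1,n_2,n_3)=\frac{t_1}{t_1^2+t_2^2+t_3^2}\quad\text{if }1\le n_1,n_2,n_3<\infty,$$

and $f=0$ otherwise.

**Definition 3 (Rank-corrected Hill estimator).** For $k\ge3$, let $T^{(3)}=H+\alpha\Delta/k$, where

$$\Delta=\gamma E_1\Big[(N_1+1)f(N)-N_1f(N_1-1,N_2,N_3)-\frac1{N_0+1}\sum_{l=0}^{N_0}f(l,N_2,N_3)\Big].$$

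A term involving an infinite count is zero.

**Proposition 2.** *There are absolute constants $L,\alpha,c>0$ such that, for all $k\ge3$, all $r$ and all tail copulas, $T^{(3)}$ is unbiased and*

$$\mathrm{RVR}(T^{(3)})\ge c\rho^3\lambda^7/k .$$

The proof is in Appendix A. In dimension three, the divergence of $t/|t|^2$ equals its squared length. The first quantity governs the gain and the second the added noise, so a small $\alpha$ works for all tail copulas at once.

### 4.2 Two extremes

Let $r=\infty$ and $k=2$. Relabel the first two points at random, put $E_i=\log(x_3/x_i)$ for $i=1,2$, and simulate a standard exponential variable $E_0$. Define

$$s=(s_0,s_1,s_2)=(E_0-\log y_3,\ -\log y_1,\ -\log y_2).$$

Write $\bar s$ for the mean of the coordinates and $s^\circ=s-\bar s(1,1,1)$. With $w(b)=(1+b^2)^{-1/4}$ and $\phi(v)=v/(1+|v|^2)$, set

$$F(s)=(F_0,F_1,F_2)(s)=w(\bar s/L)\,\phi(s^\circ/L).$$

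The field $F$ and its derivatives are set to zero if some $s_i=-\infty$.

**Definition 4 (Score-corrected Hill estimator).** Let $T^{(2)}=H-\alpha\,\gamma E_1\,(F_1-\partial_{s_1}F_1)(s)$.

**Proposition 3.** *For suitable absolute constants $L$ and $\alpha$, the estimator $T^{(2)}$ guarantees variance reduction.*

The proof is in Appendix B. The field is now tangent to planes, where the usual Stein argument fails. The weight $w$ restores it, because the three scores are conditionally i.i.d.

### 4.3 Too few extremes

**Proposition 4.** *Let $T$ be safe. Suppose that the law of $W$ has a density on $(0,\infty)$, an atom at zero being allowed.*

1. *For every $k$ and $r$, $T=H$ almost surely on the event that at most two of $y_1,\dots,y_{k+1}$ are finite. In particular, $T=H$ almost surely if $k=1$.*
2. *If $k=2$ and $r<\infty$, then $T=H$ almost surely.*

The proof is in Appendix C. Gumbel copulas with parameter $\theta>1$ satisfy the assumption and have $\lambda>0$, which completes the proof of Theorem 1.

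### 4.4 Many extremes

The gains in Propositions 2 and 3 are small. They are nevertheless large enough to cover the risk of learning a much stronger control variate.

**Theorem 2.** *For every $r\in(0,\infty]$ there are estimators $T_k$, $k\ge k_*$, and numbers $\varepsilon_k\to0$ such that each $T_k$ guarantees variance reduction and*

$$\mathrm{RVR}(T_k)\ge\nu\kappa-\varepsilon_k$$

*for every $\gamma>0$ and every tail copula.*

The construction and the proof are in Appendix D.

## 5 Comparison with the existing estimators

With equal sample fractions, the estimator of Ahmed and Einmahl (2019, Remark 1) has limiting RVR $\nu\lambda^2$. For a heavy-tailed source, the control variates of the transferred Hill estimator correspond to the span of the orthonormal functions $\psi$ and $\mathbf 1_{(0,1)}$. One finds

$$\langle h,\psi\rangle=\lambda,\qquad \langle h,\mathbf 1_{(0,1)}\rangle=\omega:=\mathbb E\big[W\log(1/W);\,0<W<1\big].$$

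The maximum of (1) over this span is $\nu(\lambda^2+\omega^2)$. This agrees with Proposition 2 of Bocquet-Nouaille et al. (2025), once the cross term there is doubled and the Hill variance is taken as $\gamma^2/k$.

Bessel's inequality gives $\lambda^2+\omega^2\le\kappa$, so Theorem 2 matches or exceeds both gains for every tail copula. For the Gumbel copula with $\theta=2$, one has $\mathbb P(W>x)=1-x/\sqrt{1+x^2}$, and the comparison is strict.

| Estimator | Limiting RVR divided by $\nu$ |
|---|---|
| Ahmed–Einmahl | $(2-\sqrt2)^2\approx0.343$ |
| Transferred Hill, known coefficients | $(2-\sqrt2)^2+\log^2\frac{1+\sqrt2}2\approx0.379$ |
| Theorem 2 | at least $2-\pi/2\approx0.429$ |

With estimated coefficients, both earlier estimators react to a single joint exceedance. For a heavy-tailed source, their fixed-$k$ limits are randomized estimators in the experiment with $r=\infty$. By Proposition 4, neither is safe.

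## 6 Conclusion

In the extreme value limit, an unbiased estimator can improve on the Hill estimator for every tail-dependent source, however weak the dependence, and lose nothing under tail independence. The required number of extremes has been determined exactly. For large $k$, the guarantee is compatible with the full gain of an oracle source control variate.

The constants have not been optimized, and no claim is made about the size of the gain at moderate $k$. The limit $n\to\infty$ is taken first, so second-order bias is not covered. Tuning the estimators for practical use is left for future work.

In the appendices, $c$ and $C$ denote positive constants that never depend on the tail copula.

## Appendix A. Proof of Proposition 2: studying the rank correction

### A.1 Unbiasedness and covariance

Put $\theta_i=\rho x_4/W_i$ for $i=1,2,3$, and $\theta_0=\rho x_4/W_4$. Given $x_4$, these are i.i.d. and independent of the $E_i$. The count $N_i$ is conditionally Poisson with mean $\theta_ie^{-E_i}$ for $i\ge1$, and $N_0$ is conditionally Poisson with mean $\theta_0$.

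For a bounded sequence $g$, define

$$Bg(l)=(l+1)g(l)-lg(l-1),\qquad Sg(l)=\frac1{l+1}\sum_{i=0}^lg(i),\qquad \bar g(v)=\mathbb Eg(\mathrm{Poi}(v)).$$

Then $\overline{Bg}(v)=(v\bar g(v))'$. Integration by parts gives, for finite $\theta$ and $p=1,2$,

$$\int_0^1(-\log u)^p\,\overline{Bg}(\theta u)\,du=p\int_0^1(-\log u)^{p-1}\bar g(\theta u)\,du .$$

Moreover $\overline{Sg}(\theta)=\int_0^1\bar g(\theta u)\,du$, because a binomial variable with uniform success probability is uniformly distributed.

Apply these identities to $g=f(\cdot,N_2,N_3)$, conditionally on $E_2,E_3,N_2,N_3$ and $x_4,x_5,\dots$. Since $\theta_0$ and $\theta_1$ have the same conditional law, $\Delta$ has conditional mean zero, and

$$\mathbb E[E_1\Delta]=-2\gamma\,\mathbb E[(1-E_1)f(N)].$$

Now $kH/\gamma$ equals $E_1+E_2+E_3$ plus a function of $x_4,\dots,x_{k+1}$. Hence $T^{(3)}$ is unbiased and

$$k\,\mathrm{RVR}(T^{(3)})=4\alpha\,\mathbb E[(1-E_1)f(N)]-\alpha^2\,\mathbb E\Delta^2/\gamma^2.\tag{2}$$

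### A.2 Preliminary results

Consider one coordinate, with $\theta<\infty$ fixed, and drop its index. Let $p(\theta)=\mathbb P(N\ge1)$, let $\mathbb E^*$ denote expectation given $N\ge1$, and put $\xi=\log(N/\max(1,\theta))$.

**(a)** *All moments of $E$ and $\xi$ under $\mathbb E^*$ are bounded uniformly in $\theta$.*

Indeed, $p(\theta)\ge c\min(1,\theta)$ and $\mathbb P(N\ge1\mid E)\le\min(1,\theta)$. The conditional density of $E$ is therefore at most $Ce^{-u}$. Also $\mathbb E^*e^\xi=\min(1,\theta)/(2p(\theta))\le C$. If $\theta\le1$, then $\xi\ge0$. If $\theta>1$, the bound $\mathbb P(N=l)\le1/\theta$ gives $\mathbb P^*(\xi\le-u)\le Ce^{-u}$.

**(b)** *The function $\mu(\theta)=\mathbb E^*[1-E]$ is positive, and bounded away from zero on every interval $(0,\Theta]$.*

It equals $\operatorname{Cov}(-E,1-e^{-\theta e^{-E}})/p(\theta)$, and both arguments of the covariance decrease strictly in $E$. It is continuous and tends to $1/2$ as $\theta\to0$.

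**(c)** *The function $\beta(\theta)=\mathbb E^*[(1-E)\xi]$ is bounded and tends to $1$ as $\theta\to\infty$.*

This follows from (a), because $\xi+E\to0$ in probability.

### A.3 Comparing gain and noise

Fix finite $\theta_1,\theta_2,\theta_3$ and condition on $N_1,N_2,N_3\ge1$. The three coordinates remain independent. Put $\tau_i=L+\log\max(1,\theta_i)$, so that $t=\tau+\xi$, and let $G(t)=t/|t|^2$. Then

$$G_i(\tau)\ge L|\tau|^{-2},\qquad|\partial_lG_i(\tau)|\le|\tau|^{-2},\qquad\operatorname{div}G(\tau)=|\tau|^{-2}.$$

Every point $z$ between $\tau$ and $t$ satisfies $|z|\ge1$, hence $|\tau|\le|z|(1+|\xi|)$. Taylor's formula and (a) give, with constants independent of $L$,

$$|\tau|^2\sum_{i=1}^3\mathbb E^*[(1-E_i)G_i(t)]\ \ge\ 1-\frac CL+\sum_{i=1}^3\Big[(L-C)\mu(\theta_i)-|\beta(\theta_i)-1|\Big].$$

The terms $-C\mu(\theta_i)$ account for the off-diagonal contributions $\mu(\theta_i)\,\mathbb E^*[\xi_l]\,\partial_lG_i(\tau)$.

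By (c), choose $\Theta$ such that $|\beta-1|\le1/12$ on $[\Theta,\infty)$. By (b), choose $L\ge4C$ such that $(L-C)\mu\ge|\beta-1|$ on $(0,\Theta]$. The right-hand side is then at least $1/2$. By exchangeability,

$$\mathbb E[(1-E_1)f(N)]\ge M/6,\qquad M:=\mathbb E\big[p(\theta_1)p(\theta_2)p(\theta_3)\,|\tau|^{-2}\big],$$

where the integrand is zero if some $\theta_i$ is infinite.

For the noise, let $B$ and $S$ act on the first argument of $f$. The mean value theorem gives $|Bf|\le C/|t|$ when all counts are positive, and $Bf=0$ otherwise. By (a), $\mathbb E[E_1^2(Bf)(N)^2]\le CM$. Since $(Sf)^2\le S(f^2)$ and $E_1$ is independent of $(N_0,N_2,N_3)$,

$$\mathbb E\big[E_1^2(Sf)(N_0,N_2,N_3)^2\big]\le2\,\mathbb Ef(N)^2\le CM.$$

For a small absolute constant $\alpha$, the right-hand side of (2) is therefore at least $\alpha M/3$.

Finally, $\mathbb P(W>4/\lambda)\le\lambda/4$, so $\mathbb P(\lambda/4\le W\le4/\lambda)\ge\lambda/2$. If $W_1,W_2,W_3$ lie in this interval and $x_4\in[1,2]$, then $p(\theta_i)\ge c\rho\lambda$ and $|\tau|^2\le C/\lambda$. Thus $M\ge c\rho^3\lambda^7$. ∎

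## Appendix B. Proof of Proposition 3: studying the score correction

### B.1 An inequality for three i.i.d. variables

**Lemma 1.** *Let $z=(z_0,z_1,z_2)$ have i.i.d. coordinates in $[-\infty,\infty)$. With integrands set to zero if a coordinate is infinite,*

$$\mathbb E\Big[\frac{w(\bar z)^2}{(1+|z^\circ|)^2}+\frac{w(\bar z)}{(1+|z^\circ|)^3}\Big]\le C\,\mathbb E\Big[\frac{w(\bar z)}{(1+|z^\circ|)^4}\Big]$$

*for an absolute constant $C$.*

*Proof.* Let $p_i=\mathbb P(i\le z_0<i+1)$ for $i\in\mathbb Z$. The integrand $\Phi$ on the left is symmetric and changes by a bounded factor on each unit cube. Since $3p_ip_jp_l\le p_i^3+p_j^3+p_l^3$, the left-hand side is at most

$$C\sum_ip_i^3\iint\Phi(i,z_1,z_2)\,dz_1dz_2 .$$

Use the variables $u=\bar z-i$ and $d=z_1-z_2$, for which $|z^\circ|^2=3u^2/2+d^2/2$. After integration in $d$, the double integral is at most

$$C\int\frac{du}{(1+|i+u|)(1+|u|)}+C\int\frac{du}{(1+|i+u|)^{1/2}(1+|u|)^2}.$$

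The first term is $O\big(\log(2+|i|)/(1+|i|)\big)$. The second is $O\big((1+|i|)^{-1/2}\big)$, because $1+|i|\le(1+|i+u|)(1+|u|)$. The left-hand side is thus at most $C\sum_ip_i^3(1+|i|)^{-1/2}$. The expectation on the right is at least a constant times this sum, as the diagonal cubes show. ∎

### B.2 Comparing gain and noise

Given $x_3$, one has $s=E+e$, where $E=(E_0,E_1,E_2)$ and $e$ has i.i.d. coordinates distributed as $\log(W/x_3)$, independent of $E$. Put $\Delta=E_1(F_1-\partial_{s_1}F_1)(s)$. Integration by parts in $E_1$ gives

$$\mathbb E\Delta=\mathbb EF_1(s),\qquad\mathbb E[(E_1+E_2)\Delta]=\mathbb E[(2E_1+E_2)F_1(s)].$$

The pairs $(E_i,s_i)$ are exchangeable, $F$ commutes with permutations, and $F_0+F_1+F_2=0$. Hence $\mathbb EF_1=0$ and $\mathbb E[E_2F_1]=-\mathbb E[E_1F_1]/2$. The estimator is therefore unbiased, and

$$\mathrm{RVR}(T^{(2)})=\alpha\,\mathbb E\langle E,F(s)\rangle-2\alpha^2\,\mathbb E\Delta^2.\tag{3}$$

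Fix a finite $e$, and put $b=\bar e/L$ and $v=e^\circ/L$. Then

$$\langle E,F(s)\rangle=w(b+\bar E/L)\,\big\langle E^\circ,\phi(v+E^\circ/L)\big\rangle .$$

Given $\bar E$, the vector $E^\circ$ is exchangeable with zero sum. It has mean zero, and its covariance is a multiple of the identity on the zero-sum plane. On that plane,

$$\operatorname{div}\phi(v)=2(1+|v|^2)^{-2},\qquad|\nabla^2\phi(v)|\le C(1+|v|)^{-3}.$$

Expand $\phi$ to first order. For $L\ge1$, the shifts by $\bar E/L$ and $E^\circ/L$ change the weights by factors bounded above and below by powers of $1+|E|$. This gives

$$\mathbb E[\langle E,F(s)\rangle\mid e]\ge\frac{c\,w(b)}{L(1+|v|)^4}-\frac{C\,w(b)}{L^2(1+|v|)^3},\qquad\mathbb E[\Delta^2\mid e]\le\frac{C\,w(b)^2}{(1+|v|)^2}.$$

Apply Lemma 1 to $z=e/L$, conditionally on $x_3$. By (3),

$$\mathrm{RVR}(T^{(2)})\ge\Big(\frac{c\alpha}L-\frac{C\alpha}{L^2}-C\alpha^2\Big)\,\mathbb E\frac{w(b)}{(1+|v|)^4}.$$

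The bracket is positive for $L$ large and then $\alpha$ small. The expectation is positive exactly when $\mathbb P(W>0)>0$, that is, when $\lambda>0$. ∎

## Appendix C. Proof of Proposition 4: studying safe estimators

### C.1 Preliminary results

Put $\Delta=H-T$. A family $(Q_\gamma)_{\gamma>0}$ of finite measures is said to satisfy (S) if, for all $\gamma$,

$$\int\Delta\,dQ_\gamma=0,\qquad\int\Delta^2\,dQ_\gamma\le2\int(H-\gamma)\Delta\,dQ_\gamma<\infty.\tag{S}$$

Safety means that (S) holds for every tail copula.

Property (S) is preserved by positive scaling and by removing a part on which $\Delta=0$. It also passes to total variation limits along which $\int H^4dQ_\gamma$ is bounded. Indeed, (S) implies $\int\Delta^2dQ_\gamma\le4\int(H-\gamma)^2dQ_\gamma$. Thus $\Delta$ and $(H-\gamma)\Delta$ are uniformly integrable, and Fatou's lemma applies to $\Delta^2$.

Write $\ell=-\log x_{k+1}$, $a_i=A_i/\gamma$ and $a_{k+1}=0$. The scores are

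$$s_i=-\log y_i=a_i+\ell+\log W_i.$$

Let $\Xi$ be an independent random element whose law does not depend on $\gamma$. Let the $\zeta_i$ be independent $\mathcal N(0,\sigma^2)$ variables. Define $Q_\gamma^{j,\sigma}$ as the sum, over the subsets $J\subset\{1,\dots,k+1\}$ of size $j$, of the laws of

$$\big(A,\ J,\ (a_i+\ell+\zeta_i)_{i\in J},\ \Xi\big).$$

For fixed $j$, these measures are mutually equivalent.

**Lemma 2.** *If $j\le2$ and $(Q_\gamma^{j,\sigma})_\gamma$ satisfies (S) for every $\sigma\ge1$, then $\Delta=0$ almost everywhere for these measures.*

*Proof.* Adjoin $\ell$ to the data. With $\zeta_i=s_i-\ell-A_i/\gamma$ for $i\in J$, the density with respect to a fixed measure is $\gamma^{-k}e^{-kH/\gamma}\sigma^{-j}e^{-|\zeta|^2/(2\sigma^2)}$.

This family is differentiable in quadratic mean in $\gamma$, and $\int\Delta^2dQ_\gamma^{j,\sigma}$ is locally bounded. These two conditions allow the first identity in (S) to be differentiated under the integral (Ibragimov and Has'minskii, 1981, Section I.7). The result is

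$$\int(H-\gamma)\Delta\,dQ_\gamma^{j,\sigma}=\frac1{k\sigma^2}\int\Delta\sum_{i\in J}\gamma a_i\zeta_i\,dQ_\gamma^{j,\sigma}.$$

Fix $\gamma$ and put $I(\sigma)=\sigma^j\int\Delta^2dQ_\gamma^{j,\sigma}$. Then $I'(\sigma)=\sigma^{j-3}\int\Delta^2|\zeta|^2dQ_\gamma^{j,\sigma}$. By (S) and the Cauchy–Schwarz inequality,

$$I(\sigma)^2\le C\sigma^{j-1}I'(\sigma),$$

with $C$ independent of $\sigma$. If $I(1)>0$, integration gives $C/I(1)\ge\int_1^\infty\sigma^{1-j}d\sigma=\infty$, a contradiction. ∎

### C.2 Proof of the first statement

It suffices to treat $r=\infty$, since an unpaired process can be included in the randomization.

Given the first $k+1$ points, the other paired source coordinates form a Poisson process of intensity $1-q(y)$, where

$$q(y)=\mathbb E_W\big[W\mathbf 1_{\{Wy\le x_{k+1}\}}\big],\qquad\int q=x_{k+1}\,\mathbb P(W>0).$$

Its law is absolutely continuous with respect to that of a unit Poisson process, and within total variation distance $\int q$ of it. Let $\Xi$ consist of a unit Poisson process and the randomization.

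Take $W=e^\zeta$ with probability $\varepsilon$, and $W=0$ otherwise. For small $\varepsilon$, $\mathbb EW\le1$. Proceed by induction on $j=0,1,2$, assuming that $\Delta$ vanishes $Q_\gamma^{j',1}$-almost everywhere for $j'<j$.

Remove the event that fewer than $j$ of $y_1,\dots,y_{k+1}$ are finite, divide by $\varepsilon^j$, and let $\varepsilon\to0$. The measures converge in total variation to $Q_\gamma^{j,\sigma}$. The fourth moments of $H$ stay bounded, since $H$ is independent of the $W_i$. The limit therefore satisfies (S), and Lemma 2 completes the induction step.

If $W$ has a density on $(0,\infty)$, the law of the data on the event of exactly $j$ finite coordinates is dominated by $Q_\gamma^{j,1}$. The first statement follows.

### C.3 Proof of the second statement

Let $k=2$ and $r<\infty$. Take $W=e^V$ with probability $\varepsilon$, and $W=0$ otherwise, where $V$ has a density and $\mathbb Ee^V<\infty$. By the first statement, only the event of three finite coordinates contributes.

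Divide by $\varepsilon^3$ and let $\varepsilon\to0$. This shows that (S) holds for the model $P^V$ in which

$$s_i=a_i+\ell+V_i,\qquad i=1,2,3,$$

and all other source coordinates form an independent labelled Poisson process of rate $1+r$, included in $\Xi$. Let $s_*$ be the largest score of that process, so that $e^{-s_*}$ is exponential.

**Step 1: $\Delta=0$ when $\max_is_i>s_*$.** Take $V=\zeta$ with probability $\varepsilon$, and $V=M(1+U)$ otherwise, with $U$ uniform on $(0,1)$. Since only the order of the source values is observed, the data are almost surely constant for large $M$. Property (S) passes to the limit $M\to\infty$.

In this limit, the points of the second kind precede all others, in the order given by their variables $U_i$. Include the $U_i$ in $\Xi$ and let $J$ be the set of Gaussian points. The induction of C.2 applies again, and shows that $\Delta=0$ almost everywhere for $|J|\le2$.

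The case $|J|=2$ covers the configurations in which one of the three points has the largest source value. By absolute continuity, $\Delta=0$ almost surely on $\{\max_is_i>s_*\}$ under every $P^V$.

**Step 2: $\Delta=0$ when $\max_is_i<s_*$.** Give $V$ a density proportional to $e^{v/4}\mathbf 1_{\{v\le M\}}$. Remove the event of Step 1 and drop the normalizing constant. As $M\to\infty$, the measures increase to

$$\mathbb P(da,d\ell,d\Xi)\prod_{i=1}^3e^{(s_i-a_i-\ell)/4}\,\mathbf 1_{\{s_i<s_*\}}\,ds_i .$$

This measure is finite because $\mathbb Ee^{3s_*/4}<\infty$, and it integrates $H^4$. It therefore satisfies (S).

After normalization, $(A_1,A_2)$ is an ordered exponential sample with mean $4\gamma/5$. It is independent of $(s,\Xi)$, whose law does not depend on $\gamma$. Hence $H$ is complete and sufficient, so $\mathbb E[\Delta\mid H]=0$. The inequality in (S) now gives $\Delta=0$ almost everywhere.

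The limit measure dominates every $P^V$ on $\{\max_is_i<s_*\}$. The two steps, the first statement and the absolute continuity noted in C.2 prove the second statement. ∎

## Appendix D. Proof of Theorem 2: studying a learned control variate

### D.1 Construction

The estimator will be homogeneous of degree one in the log-excesses, so take $\gamma=1$. Fix $\delta\in(0,1)$. Constants may depend on $\delta$ and $r$, and $k$ is large in terms of these.

Choose $r_0,r_1\in(0,\infty)$ with $r_0+r_1\le r$ and $\nu_1:=r_1/(1+r_1)\ge\nu-\delta$. Extract from the unpaired data independent processes $\Pi_0$ and $\Pi_1$ with these rates. The first serves to estimate source coordinates by

$$\hat y(y)=\big(1+\#(\Pi_0\cap(0,y))\big)/r_0 .$$

There is a Lipschitz function $K$, compactly supported in $(0,\infty)^2$, such that

$$\|\mathbb EK(W,\cdot)-h\|\le\delta\quad\text{for every tail copula.}\tag{4}$$

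To see this, take $K(w,y)=\chi(w)\,w\,\tilde\psi(wy)$, with $\chi$ and $\tilde\psi$ Lipschitz and compactly supported in $(0,\infty)$. Require $0\le\chi\le1$ and $\chi=1$ on $[1/M,M]$. Since $\|\psi_w\|=\sqrt w$ and $\mathbb EW\le1$, the error is at most $\|\tilde\psi-\psi\|+2M^{-1/2}$.

With $j=\lfloor k^{1/4}\rfloor$, define

$$\tilde g=\frac1j\sum_{i=j+1}^{2j}K\Big(\frac i{\hat y(y_i)},\cdot\Big),\qquad\hat g=\Big(1-\frac{4\delta}{\|\tilde g\|}\Big)_+\tilde g,\qquad u(y;\eta)=H_j\,\hat g\big(\hat y(y)/k\big).$$

Because $\hat g=0$ unless $\|\tilde g\|>4\delta$,

$$\sup|\hat g|+\operatorname{Lip}(\hat g)\le C\|\hat g\|.\tag{5}$$

Let $\eta-p$ denote $\eta$ without the point $p=(x_p,y_p)$, and set

$$\Delta=\sum_{p\in\eta}u(y_p;\eta-p)-\frac1{r_1}\sum_{y\in\Pi_1}u(y;\eta),\qquad T_\delta=H_k-\frac{\nu_1}k\Delta .$$

Both sums are finite. They involve only source ranks and the first $2j+1\le k+1$ targets.

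### D.2 Unbiasedness and variance

The Mecke formula (Last and Penrose, 2017, Chapter 4) states that

$$\mathbb E\sum_{p\in\eta}v(p,\eta-p)=\mathbb E\int v(p,\eta)\,\Lambda(dp),$$

with the analogous formula for ordered pairs of distinct points. Apply it conditionally on $\Pi_0$. Integrability holds because $u$ has bounded support and $|u(\cdot\,;\eta-p)|\le C\log(x_{j+2}/x_1)$.

Write $D_p$ for the change caused by adding $p$ to $\eta$. Then $\mathbb E\Delta=0$, so $T_\delta$ is unbiased, and

$$\mathbb E[H_k\Delta]=\mathbb E\int u(y_p)\,D_pH_k\,\Lambda(dp),\qquad\mathbb E\Delta^2=\frac1{\nu_1}\mathbb E\int u^2dy+\mathcal R,$$

where $\mathcal R=\mathbb E\iint D_qu(y_p)\,D_pu(y_q)\,\Lambda(dp)\Lambda(dq)$.

Let $\Psi_k(x)=k\,\mathbb E[D_{(kx,y)}H_k\mid x_1,\dots,x_k]$. For $kx<x_k$, direct calculation gives

$$\Psi_k(x)=\log\frac{x_k}{kx}-k\,\mathbb E\Big[\log\frac{x_{k+1}}{x_k}\,\Big|\,x_k\Big].$$

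The subtracted term lies between $k/x_k-k/x_k^2$ and $k/x_k$. For $kx>x_k$, one has $|\Psi_k(x)|\le(k/x_k)e^{-(kx-x_k)}$. Thus $\|\Psi_k-\psi\|\to0$ as $k\to\infty$ and $x_k/k\to1$. Each moment of $\|\Psi_k\|$ is bounded for large $k$.

Put $h_k(y)=\mathbb E_W[W\Psi_k(Wy)]$. Minkowski's inequality and $\mathbb E\sqrt W\le1$ give $\|h_k-h\|\le\|\Psi_k-\psi\|$. With $U(y)=u(ky;\eta)$, the homogeneity of $\Lambda$ yields

$$\mathrm{RVR}(T_\delta)=\nu_1\,\mathbb E\big[2\langle U,h_k\rangle-\|U\|^2\big]-\nu_1^2\,\mathcal R/k.\tag{6}$$

For a deterministic $U=g$ and $r_1=r$, the same calculation has $\mathcal R=0$ and proves (1).

To bound $\mathcal R$, note that $D_pu=0$ unless $x_p<x_{2j}$. Bound $|D_pu|$ by the sum of the suprema of $|u|$ with and without $p$. The Cauchy–Schwarz inequality, the Mecke formula and (5) give

$$|\mathcal R|\le2\,\mathbb E\big[(2j\,x_{2j+1}+x_{2j}^2)\sup|u|^2\big]\le C\,\mathbb E\big[(j+x_{2j+1})^2H_j^2\,\|\hat g\|^2\big].\tag{7}$$

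### D.3 The gain on a typical event

For a small $\varepsilon$ depending on $\delta$ and $r$, let $\mathcal G$ be the event on which:

- $|x_i/i-1|\le\varepsilon$ for all $i\ge j$, and $|H_j-1|\le\varepsilon$;
- $|\hat y(y)/y-1|\le\varepsilon$ for all finite $y\ge\sqrt j$;
- $\|j^{-1}\sum_{i=j+1}^{2j}K(W_i,\cdot)-\mathbb EK(W,\cdot)\|\le\varepsilon$.

Chernoff bounds and the bounded differences inequality give $\mathbb P(\mathcal G^c)\le Ce^{-c\sqrt j}$.

On $\mathcal G$, consider $j<i\le2j$. If $\sqrt j\le y_i<\infty$, then $i/\hat y(y_i)=W_i(1+O(\varepsilon))$. Otherwise $K$ vanishes at both $i/\hat y(y_i)$ and $W_i$. By (4) and (5), for $\varepsilon$ small and $k$ large,

$$\|\tilde g-h\|\le2\delta,\qquad\|\tilde g-h_k\|\le2\delta,\qquad\|U-\hat g\|\le C\varepsilon\|\hat g\|.$$

The definition of $\hat g$ then gives $\|\hat g\|\ge(\sqrt\kappa-6\delta)_+$ and $\langle\hat g,h_k\rangle\ge\|\hat g\|^2+2\delta\|\hat g\|$. Consequently, on $\mathcal G$,

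$$2\langle U,h_k\rangle-\|U\|^2\ge\|\hat g\|^2+(4\delta-C\varepsilon)\|\hat g\|\ge\|\hat g\|^2 .$$

On the same event, the last integrand in (7) is at most $Cj^2\|\hat g\|^2$, and $j^2/k\to0$.

### D.4 The loss on the complement

If $\hat g\ne0$, at least $cj\ge14$ summands of $\tilde g$ are nonzero. For each of them, $W_i\ge x_j/Z$, where $Z$ is the point of $\Pi_0$ with index $\lceil Cj\rceil$. Markov's inequality gives $\mathbb P(W\ge v)\le\lambda(1+1/v)$. By conditional independence of the $W_i$,

$$\mathbb P(\hat g\ne0)\le j^{14}\lambda^{14}\,\mathbb E(1+Z/x_j)^{14}\le Cj^{14}\lambda^{14}.$$

The integrand in (6), and the last integrand in (7) divided by $k$, vanish when $\hat g=0$. They have bounded fourth moments. For this, note that $\|U\|^2\le CH_j^2Z'/k$, where $Z'$ is the point of $\Pi_0$ with index $\lceil Ck\rceil$. By Hölder's inequality, their contribution on $\mathcal G^c$ is at most

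$$C\,\mathbb P(\mathcal G^c)^{1/4}\,\mathbb P(\hat g\ne0)^{1/2}\le k^{-3}\lambda^7 .$$

Hence, for $k\ge k_0(\delta,r)$ and every tail copula,

$$\mathrm{RVR}(T_\delta)\ge(1-\delta)\,\nu_1(\sqrt\kappa-6\delta)_+^2-k^{-3}\lambda^7 .$$

### D.5 Covering the loss

Set $T_k=(1-1/k)T_\delta+T^{(3)}/k$. This estimator is unbiased. By convexity of the variance and Proposition 2,

$$\mathrm{RVR}(T_k)\ge\Big(1-\frac1k\Big)(1-\delta)\,\nu_1(\sqrt\kappa-6\delta)_+^2+\Big(\frac{c\rho^3}{k^2}-\frac1{k^3}\Big)\lambda^7 .$$

After increasing $k_0(\delta,r)$, the last bracket is positive, so $T_k$ guarantees variance reduction.

Now let $\delta=\delta_k$ tend to zero slowly enough that $k\ge k_0(\delta_k,r)$ for all large $k$. Since $\kappa\le1$, the right-hand side is at least $\nu\kappa-\varepsilon_k$, with $\varepsilon_k\to0$ independent of the tail copula. For the finitely many remaining $k\ge k_*$, take $T^{(3)}$ or $T^{(2)}$, with $\varepsilon_k=1$. ∎
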